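\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HH}{\mathcal{H}}

\title{Optimal Sample Complexity for Queryable Hierarchical Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study hierarchical clusterings that are learned from a sample and then used to route new points. For every distribution and every similarity with values in $[0,1]$, we build from $m$ samples a tree of depth $O(\log m)$ whose expected Dasgupta cost on the whole distribution is $O(\alpha)\,\OPT+O(1/m)$. Here $\alpha=O(\sqrt{\log m})$ in polynomial time, and $\alpha=1$ without a time limit. For nonnegative cosine similarities in $\R^d$, every split is a hyperplane, and we determine the best approximation ratio achievable from $m$ samples: it is $\Theta(1+\min\{d,d^2/m\})$. Thus $\Theta(d^2)$ samples are necessary and sufficient for a constant ratio. For a fixed set of $n$ such vectors we obtain a hyperplane tree with ratio $O(\sqrt{\log d})$, build time $O(nd\log n)+\mathrm{poly}(d)$ and query time $O(d\log n)$. We also show that recursive $2$-means has ratio $\Omega(d)$, as bad as an arbitrary tree, which confirms a conjecture of Doshi et al.
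\end{abstract}

\section{Introduction}

A content hierarchy in a live system is built from the items seen so far, and is then used mostly on items it has never seen. Doshi, Sajjalla, Choudhari, Bhatt and Dasgupta~\cite{doshi} meet this situation in spam detection. Their items are unit vectors in $\R^d$, and similarity is the dot product. Each internal node of their tree stores a hyperplane, so a new item finds its place with one dot product per level. They call such a tree \emph{queryable} and measure it by Dasgupta's cost~\cite{dasgupta}. How much cost must be given up to make a tree queryable, and how many items must be seen before the tree is good for future ones? This paper answers both questions.

The known guarantees fall on two sides of a gap. Recursive graph partitioning approximates the cost within $O(\sqrt{\log n})$~\cite{cc,ckmm}, but it works on a graph over all $n$ items and gives no rule for placing a new one. The queryable trees of~\cite{doshi} are fast, but their guarantees are a factor $O(n)$ for random hyperplanes and a degree-dependent bound in terms of $\sqrt{\OPT}$ for eigenvectors. Neither kind of guarantee covers unseen items.

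\subsection{Our contributions}

We give one top-down algorithm. It cuts a small sample and extends the cut to all points by a similarity-weighted vote. Throughout, $\OPT$ is the optimum over \emph{all} hierarchies, queryable or not. Our results are the following.

(1) \emph{A guarantee on unseen points, for any similarity} (Theorem~\ref{thm:main}). From $m$ independent samples the algorithm builds a tree of depth $O(\log m)$ with expected cost $O(\alpha)\OPT+O(1/m)$ on the underlying distribution. The factor $\alpha$ is that of the balanced cut routine used. We assume no smoothness, margin or cluster structure, and the term $1/m$ is optimal.

(2) \emph{The sample complexity for cosine similarity} (Theorem~\ref{thm:minimax}). In dimension $d$ the best ratio that any learner can guarantee from $m$ samples is
\[
\Theta\bigl(1+\min\{d,\ d^2/m\}\bigr).
\]
The upper bound is attained by hyperplane trees. The lower bound holds for arbitrary hierarchies and unlimited computation. In particular, queryability costs only a constant factor.

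(3) \emph{An approximation ratio independent of $n$} (Theorem~\ref{thm:finite}). For $n$ given vectors we build a hyperplane tree of depth $O(\log n)$ and expected cost $O(\sqrt{\log d})\OPT$ in time $O(nd\log n)+\mathrm{poly}(d)$. Apart from the $\mathrm{poly}(d)$ term, the build and query times are those of random hyperplanes. A better dependence on $d$ would improve the $O(\sqrt{\log n})$ ratio for general graphs.

(4) \emph{A lower bound for $2$-means} (Theorem~\ref{thm:2means}). Doshi et al.\ conjectured that splitting by $2$-means has no worst-case multiplicative guarantee. We show that with exactly optimal splits its ratio is $\Omega(d)$ on instances with $n=\Theta(d)$. Every binary tree has ratio $O(d)$.

The main difficulty is the rate $1/m$. For cosine similarity the normalized optimum can be as small as $1/d^2$, so the usual sampling error $1/\sqrt m$ would call for $d^4$ samples. We use instead a one-sided inequality, valid for all cuts at once, which says that a cut cannot be much cheaper on the sample than its extension is on the distribution. Its proof is an entropy argument (Lemma~\ref{lem:entropy}) that handles arbitrary degrees and loses no logarithmic factor.

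\section{Related Work}

Dasgupta~\cite{dasgupta} introduced the cost and analyzed recursive sparsest cuts. Charikar and Chatziafratis~\cite{cc} and Cohen-Addad et al.~\cite{ckmm} sharpened the analysis to $O(\sqrt{\log n})$, using the algorithm of Arora, Rao and Vazirani~\cite{arv}. A constant ratio is hard under the Small Set Expansion Hypothesis~\cite{cc}. Our way of charging splits to the levels of an optimal tree follows~\cite{cc}. The sublinear algorithms of Agarwal et al.~\cite{aklp} and Assadi et al.~\cite{assadi} sparsify the edges but keep all $n$ vertices. For a single cut in a regular graph, Oveis Gharan and Trevisan~\cite{ot} obtain ratio $O(\sqrt{\log k})$ when the $k$th Laplacian eigenvalue exceeds the expansion by a factor of order $\log^{2.5}k$.

Closest to our goal, besides~\cite{doshi}, is the work of Khanna, Padaki and Waingarten~\cite{kpw}. They learn partition trees from sampled query--neighbor pairs under a Dasgupta-type objective. In their model finding a good balanced halfspace is NP-hard. Under Gaussian-like marginals they find polynomial threshold cuts of error $O(\sqrt{\OPT+\epsilon})$. Their distribution on pairs is arbitrary, whereas our pair weights are given by a similarity that we can evaluate, so their hardness result does not apply here. Dong et al.~\cite{dirw} partition a graph on the data and extend the partition by a classifier, a design that we share. Avdiukhin et al.~\cite{tree} study the sample complexity of learning trees from labeled tuples; our samples are unlabeled.

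Extending a cut from a vertex sample by voting goes back to work on dense graphs~\cite{akk,ggr}. The sampling theorems in that area, such as~\cite{afkk}, bound two-sided additive errors, which cannot fall below order $1/\sqrt m$. One-sided statements at scale $1/m$ appear, with logarithmic losses, in the testing of bipartiteness~\cite{ak,bl}. The potential in our entropy argument, an average of conditional marginal entropies, is borrowed from correlation rounding~\cite{brs,rt}. Measuring how much a learner reveals about which half of a sample it was trained on is the viewpoint of Steinke and Zakynthinou~\cite{sz}.

\section{Proposed Solution}
\label{sec:alg}

Let $\mu$ be a distribution on a standard Borel space, and let $C(x,y)\in[0,1]$ be a symmetric measurable similarity. To break ties, each point $x$ carries an independent uniform \emph{tag} $\xi(x)\in[0,1]$. We regard the tag as part of the point, and $C$ ignores it. A \emph{cosine instance} in dimension $d\ge2$ is one whose points are represented by unit vectors in $\R^d$ with pairwise nonnegative dot products, and $C(x,y)=x\cdot y$. Coordinates may be negative. This is the setting of~\cite{doshi}.

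A cut is \emph{$\beta$-balanced} if each side holds at least a $\beta$ fraction of the vertices, or of the mass. We use one outside algorithm.

\begin{theorem}[Arora, Rao and Vazirani~\cite{arv}]
\label{thm:arv}
There are a constant $\beta\in(0,1/4]$ and an algorithm with expected polynomial running time that, given a graph on $r\ge2$ vertices with nonnegative edge weights, returns a $\beta$-balanced cut of weight at most $O(\sqrt{\log r})$ times the least weight of a $1/4$-balanced cut.
\end{theorem}

Let \textsc{BalancedCut} be any routine with this guarantee and with factor $\alpha$ on the graphs passed to it. Exhaustive search has $\alpha=1$. Fix the constants
\[
\ell_0=\lceil 6/\beta^2\rceil,\qquad \theta=(\beta/64)^2,\qquad
\Lambda=\frac{1+\ln(8/\beta)}{\theta},\qquad \rho=1-\beta/16 .
\]

\begin{algorithm}[ht]
\caption{Hierarchical clustering from $m$ samples}\label{alg:tree}
\begin{algorithmic}[1]
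\Procedure{MakeTree}{$m$}
\State Start with a root whose cell is the whole space.
\For{$j=0,1,2,\ldots$, while there are cells at depth $j$}
\State Draw $m_j=\lfloor(1-\sqrt\rho)\rho^{j/2}m\rfloor$ fresh samples and route them down the tree.
\For{each cell $R$ at depth $j$}
\State Let $r$ be the number of these samples in $R$, and $\ell\gets\lfloor (r-1)/3\rfloor$.
\If{$\ell<\ell_0$} make $R$ a leaf.
\Else{} split $R$ by \textsc{SplittingRule} applied to the first $3\ell+1$ of them.
\EndIf
\EndFor
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Partitioning by a weighted vote}\label{alg:split}
\begin{algorithmic}[1]
\Procedure{SplittingRule}{$y_1,\ldots,y_{3\ell},z$}
\State $s\gets$ \textsc{BalancedCut} of the graph with weights $C(y_i,y_j)$, as a $\{0,1\}$ labeling.
\State $\hat c\gets(3\ell)^{-2}\sum_{i,j}C(y_i,y_j)\one[s(y_i)\ne s(y_j)]$ and $\lambda\gets\Lambda(\hat c+1/\ell)$.
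\State Divide the $y_i$ uniformly at random into groups $Y_1,Y_2,Y_3$ of size $\ell$.
\State Define the score $\psi(x)=\frac1\ell\sum_{y\in Y_1}(2s(y)-1)\,C(x,y)$.
\State Define $h(x)=1$ if $\psi(x)>\lambda$, and $h(x)=0$ if $\psi(x)<-\lambda$.
\State For other $x$, let $h(x)=1$ iff $(\psi(x),\xi(x))>(\psi(z),\xi(z))$ lexicographically.
\State \textbf{return} the split $\{h=0\},\{h=1\}$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:split} compares the score with one threshold, namely $\psi(z)$ clipped to $[-\lambda,\lambda]$. Tags matter only when the score equals the threshold. In a cosine instance,
\[
\psi(x)=x\cdot\frac1\ell\sum_{y\in Y_1}(2s(y)-1)\,y,
\]
so the split is by a hyperplane and takes $O(d)$ time to evaluate. We call a tree of such splits, with ties broken by tags, a \emph{hyperplane tree}.

Algorithm~\ref{alg:tree} uses $\sum_j m_j\le m$ samples. Its tree has depth $O(\log m)$, since $m_j=0$ beyond that depth.

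\section{Theoretical Guarantees}

\subsection{Preliminaries}

A \emph{labeling} is a measurable function into $\{0,1\}$. We write $\mu f=\int f\,d\mu$. The degree of $x$ is $D(x)=\int C(x,y)\,d\mu(y)$, and the average similarity is $\delta=\mu D$. For a labeling $h$ let
\[
\cut_\mu(h)=\iint C(x,y)\one[h(x)\ne h(y)]\,d\mu(x)\,d\mu(y),
\]
and let $B(\mu)$ be the infimum of $\cut_\mu(h)$ over $1/3$-balanced $h$.

Entropy $H$ and mutual information $I$ use natural logarithms. For a number $p$, $H(p)$ is the binary entropy. We have $H(p)\le p\ln(e/p)$, and for $p\le1/2$ also $H(p)\ge\max\{p\ln(1/p),\,2p\ln2\}$. Hence
\begin{equation}
\label{eq:H}
p\le H(p)\quad\text{and}\quad H(p/8)\le\frac{H(p)}8\Bigl(1+\frac{\ln 8e}{2\ln2}\Bigr)\le\frac{H(p)}2\qquad(0\le p\le1/2).
\end{equation}
All constants hidden by asymptotic notation are absolute.

\subsubsection{Hierarchical Clustering Cost}

Dasgupta's cost of a binary tree $T$ on a set $V$ of $n$ items is
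\[
\cost_V(T)=\sum_{i<j}C_{ij}\,|\mathrm{leaves}(T[i\vee j])|,
\]
where $T[i\vee j]$ is the subtree at the lowest common ancestor of $i$ and $j$. Its minimum is $\OPT_V$.

For a distribution, a \emph{hierarchy} is a finite binary tree of measurable cells in which the root is the whole space and the children of a cell partition it. Let $T[x\vee y]$ be the smallest cell containing $x$ and $y$, which may be a leaf. Replacing counts by masses gives
\[
\cost_\mu(T)=\iint C(x,y)\,\mu(T[x\vee y])\,d\mu(x)\,d\mu(y),\qquad \OPT(\mu)=\inf_T\cost_\mu(T).
\]
Splitting a leaf further never increases this cost.

\begin{lemma}
\label{lem:basic}
Every hierarchy satisfies $\delta^2/2\le\cost_\mu(T)\le\delta$. In a cosine instance $\delta\ge1/d$.
\end{lemma}

\begin{proof}
The upper bound is immediate. For fixed $x$, the set of $y$ with $\mu(T[x\vee y])\le t$ is empty or is a cell of mass at most $t$. Therefore $\iint C(x,y)\one[\mu(T[x\vee y])>t]\ge\delta-t$. Integrating over $t\in[0,\delta]$ gives the lower bound. In a cosine instance the matrix $\Sigma=\E\,xx^{\mathsf T}$ has trace $1$, so $\delta\ge\E(x\cdot y)^2=\mathrm{tr}\,\Sigma^2\ge1/d$.
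\end{proof}

\subsection{Using Entropy to Control All Cuts}

Think of each $K_i$ below as a row of similarities, and of $s$ as a labeling of the columns. Each row takes its best label and pays for the columns that disagree with it. The lemma says that a labeling which is cheap for a random half of the rows is cheap for all rows, even if it is chosen after seeing that half. The additive error does not depend on the number of rows.

\begin{lemma}
\label{lem:entropy}
Let $(\Omega,\nu)$ be a probability space and $K_1,\ldots,K_N:\Omega\to[0,1]$ be measurable. For a labeling $s$ of $\Omega$ put
\[
q_i(s)=\min_{t\in\{0,1\}}\int K_i(y)\one[s(y)\ne t]\,d\nu(y).
\]
If $\eps_1,\ldots,\eps_N$ are independent and uniform in $\{0,1\}$, then
\[
\E\sup_s\sum_{i=1}^N(1-72\eps_i)\,q_i(s)\le17 .
\]
\end{lemma}

\begin{proof}
Let $\Delta_i=\nu K_i$. Discard rows with $\Delta_i=0$ and order the others so that $\Delta_1\ge\dots\ge\Delta_N>0$. Choose any labeling $s$ for each value of $\eps=(\eps_1,\ldots,\eps_N)$. It suffices to bound the expected sum for this random labeling. Let $\sigma_i$ be the least $t$ attaining the minimum in $q_i(s)$.

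\emph{A transcript.} We define messages $w_i$ and histories $\HH_i=(\eps_1,w_1,\ldots,\eps_i,w_i)$ by induction, with $\HH_0$ empty. Consider a value $\omega$ of $\HH_{i-1}$, and let $\pi=\Pr[\eps_i=1\mid\omega]$. Call $\omega$ \emph{fair} if $\pi\ge1/4$. For fair $\omega$, write $\Pr_1$ and $\E_1$ for conditioning on both $\omega$ and $\eps_i=1$. Let $t$ be a most likely value of $\sigma_i$ under $\Pr_1$, and put
\[
p={\textstyle\Pr_1}[\sigma_i\ne t]\le\tfrac12,\qquad \phi=\E_1q_i(s)/\Delta_i .
\]
By the definition of $\sigma_i$,
\begin{equation}
\label{eq:phi}
\int K_i(y)\,{\textstyle\Pr_1}[s(y)\ne\sigma_i]\,d\nu(y)=\Delta_i\phi .
\end{equation}
Call $\omega$ \emph{active} if it is fair and $p\ge8\phi$. Set $w_i=\sigma_i$ if $\HH_{i-1}$ is active and $\eps_i=1$, and set $w_i=*$ otherwise.

Define the nonnegative numbers
\begin{align*}
a_i&=\int I(s(y);\eps_i\mid\HH_{i-1})\,d\nu(y), &\gamma_i&=\ln2-H(\eps_i\mid\HH_{i-1}),\\
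b_i&=\int I(s(y);w_i\mid\HH_{i-1},\eps_i)\,d\nu(y), &\eta_i&=H(w_i\mid\HH_{i-1},\eps_i).
\end{align*}
Each $s(y)$ is a single bit, so the chain rule gives
\begin{equation}
\label{eq:budget}
\sum_i(a_i+b_i)=\int I(s(y);\HH_N)\,d\nu(y)\le\ln2 .
\end{equation}

\emph{Step 1: messages are informative about the columns.} Fix an active $\omega$. Under $\Pr_1$, the mutual information of $s(y)$ and $\sigma_i$ is nonnegative and is at least $H(p)-H(\Pr_1[s(y)\ne\sigma_i])$. Since $0\le K_i\le1$, its integral over $y$ is at least
\[
\int K_i(y)\Bigl(H(p)-H({\textstyle\Pr_1}[s(y)\ne\sigma_i])\Bigr)d\nu(y)\ \ge\ \Delta_i\bigl(H(p)-H(\phi)\bigr)\ \ge\ \frac{\Delta_iH(p)}2 .
\]
Here we used concavity of $H$ with~\eqref{eq:phi}, and then $\phi\le p/8$ with~\eqref{eq:H}. For all other values of $(\HH_{i-1},\eps_i)$ the message is constant. Averaging gives
\begin{equation}
\label{eq:step1}
\Delta_i\eta_i\le2b_i .
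\end{equation}

\emph{Step 2: messages bias the later bits only slightly.} For every $r$,
\[
\sum_{i\le r}(\ln2-\gamma_i+\eta_i)=H(\HH_r)\ge H(\eps_1,\ldots,\eps_r)=r\ln2,
\]
so $\sum_{i\le r}\gamma_i\le\sum_{i\le r}\eta_i$. Multiply by $\Delta_r-\Delta_{r+1}\ge0$, where $\Delta_{N+1}=0$, and sum over $r$. This yields
\begin{equation}
\label{eq:step2}
\sum_i\Delta_i\gamma_i\le\sum_i\Delta_i\eta_i .
\end{equation}

\emph{Step 3: the cost of one row.} If $\omega$ is not fair, then $\ln2-H(\pi)\ge\ln2-H(1/4)>1/8$. Since $q_i(s)\le\Delta_i/2$,
\begin{equation}
\label{eq:unfair}
\E[q_i(s)\mid\omega]\le4\Delta_i\bigl(\ln2-H(\pi)\bigr).
\end{equation}

Now let $\omega$ be fair. Put $u(y)=\Pr[s(y)\ne t\mid\omega]$ and $u_1(y)=\Pr_1[s(y)\ne t]$, and let $J(y)=I(s(y);\eps_i\mid\HH_{i-1}=\omega)$. Writing $\mathrm{KL}$ for the relative entropy of Bernoulli laws, we have $J\ge\pi\,\mathrm{KL}(u_1\|u)\ge\mathrm{KL}(u_1\|u)/4$. The variational inequality $\mathrm{KL}(P\|Q)\ge\E_Pf-\ln\E_Qe^{f}$, with $f$ equal to minus the bit, gives
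\[
\mathrm{KL}(u_1\|u)\ge-u_1-\ln\bigl(1-(1-e^{-1})u\bigr)\ge u/2-u_1 .
\]
Hence $u\le2u_1+8J$.

By~\eqref{eq:phi} and the triangle inequality, $\nu(K_iu_1)\le\Delta_i(\phi+p)$. By~\eqref{eq:H} and the definition of active, $p\le8\phi+H(p)\one[\omega\text{ active}]$. Giving row $i$ the label $t$ therefore shows that
\begin{align}
\E[q_i(s)\mid\omega]\le\nu(K_iu)&\le18\Delta_i\phi+2\Delta_iH(p)\one[\omega\text{ active}]+8\,\nu J\notag\\
&\le72\,\E[\eps_iq_i(s)\mid\omega]+8\Delta_iH(w_i\mid\HH_{i-1}=\omega,\eps_i)+8\,\nu J.\label{eq:fair}
\end{align}
The last line uses $\pi\ge1/4$, together with $\E[\eps_iq_i(s)\mid\omega]=\pi\Delta_i\phi$ and $H(w_i\mid\HH_{i-1}=\omega,\eps_i)=\pi H(p)\one[\omega\text{ active}]$.

Average \eqref{eq:unfair} and \eqref{eq:fair} over $\omega$ and sum over $i$. By \eqref{eq:step2}, \eqref{eq:step1} and \eqref{eq:budget},
\[
\E\sum_i(1-72\eps_i)q_i(s)\le\sum_i(4\Delta_i\gamma_i+8\Delta_i\eta_i+8a_i)\le\sum_i(24b_i+8a_i)\le24\ln2<17.\qedhere
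\]
\end{proof}

Symmetrization turns this into a statement about a sample and its distribution.

\begin{lemma}
\label{lem:pop}
Let $(\Omega,\nu)$ be a standard Borel probability space, let $K(x,y)\in[0,1]$ be measurable, and put $q_s(x)=\min_t\int K(x,y)\one[s(y)\ne t]\,d\nu(y)$. If $\hat\mu$ is the empirical distribution of $\ell$ independent samples from $\mu$, then
\[
Z=\sup_s\,(\mu q_s-71\,\hat\mu q_s)\quad\text{satisfies}\quad Z\ge0\ \text{ and }\ \E Z\le34/\ell .
\]
\end{lemma}

\begin{proof}
The supremum can be taken over a countable family that is dense in $L^1(\nu)$ among labelings, so $Z$ is measurable. A constant labeling shows that $Z\ge0$. Let $x_1,\ldots,x_\ell$ be the sample and $x'_1,\ldots,x'_\ell$ an independent copy. By Jensen's inequality,
\[
\ell\,\E Z\le\E\sup_s\sum_i\bigl(q_s(x_i')-71q_s(x_i)\bigr).
\]
Draw independent uniform bits $\eps_i$, and exchange $x_i$ with $x'_i$ whenever $\eps_i=0$. The expectation is unchanged, and the $i$th term becomes
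\[
(1-72\eps_i)\,q_s(x_i)+(1-72(1-\eps_i))\,q_s(x_i').
\]
Bound the supremum by the sum of two suprema, and apply Lemma~\ref{lem:entropy} to each with the points fixed.
\end{proof}

\subsection{Using a Sample to Make One Split}

In this subsection $\mu$ is any distribution under which the tag has no atoms. This includes the original distribution conditioned on a cell of positive mass. We run Algorithm~\ref{alg:split} on $3\ell+1$ independent samples from $\mu$, where $\ell\ge\ell_0$.

The random division is independent of the points, so $Y_1,Y_2,Y_3$ are three independent samples from $\mu$. Let $\mu_1,\mu_2,\mu_3$ be their empirical distributions. The labeling $s$ depends on all three, which is why our estimates must hold for all labelings at once. Put
\[
e(x,t)=\frac1\ell\sum_{y\in Y_1}C(x,y)\one[s(y)\ne t],\qquad\text{so that}\qquad\psi(x)=e(x,0)-e(x,1).
\]

\begin{lemma}
\label{lem:cost}
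The labeling $h$ returned satisfies $\E\,\cut_\mu(h)=O(\alpha B(\mu)+1/\ell)$.
\end{lemma}

\begin{proof}
\emph{The sample cut is cheap.} Fix a $1/3$-balanced labeling $h^*$. By Hoeffding's inequality, its restriction to the $3\ell$ points is $1/4$-balanced except with probability $2e^{-\ell/24}$. The expected weight of this restricted cut, normalized as $\hat c$ is, is at most $\cut_\mu(h^*)$. Since always $\hat c\le1$,
\begin{equation}
\label{eq:chat}
\E\hat c\le\alpha B(\mu)+2e^{-\ell/24}.
\end{equation}

\emph{From the sample to the distribution.} For two labeled distributions, let $W$ denote the expectation of $C(x,y)\one[\text{the labels of $x$ and $y$ differ}]$, with $x$ and $y$ drawn independently, one from each. As an argument of $W$, a labeling $f$ stands for $\mu$ labeled by $f$, and a number $a\in\{1,2,3\}$ stands for $\mu_a$ labeled by $s$. Thus $W$ is symmetric, $W(h,h)=\cut_\mu(h)$ and $W(f,1)=\int e(x,f(x))\,d\mu(x)$. Also $9\hat c=\sum_{a,b}W(a,b)$, so
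\begin{equation}
\label{eq:three}
W(1,2)+W(1,3)+W(2,3)\le5\hat c .
\end{equation}

We apply Lemma~\ref{lem:pop} twice, with $K=C$. First condition on $Y_1,Y_2$. Take $\nu=\frac12(\mu_1+\mu_2)$ on the disjoint union of these groups, and take the sample to be $Y_3$. Let $f(x)$ be the minimizing label in $q_s(x)$. Then
\begin{equation}
\label{eq:first}
W(f,1)+W(f,2)\le71\bigl(W(3,1)+W(3,2)\bigr)+Z_1,\qquad \E Z_1\le68/\ell .
\end{equation}
Next condition on $Y_1$ only. Take $\nu=\frac12(\mu+\mu_1)$ on the disjoint union of the whole space and $Y_1$, and take the sample to be $Y_2$. The lemma covers every labeling of this union, including the one given by $f$ on the first part and $s$ on the second. If $g(x)$ is the minimizing label for that labeling, then
\begin{equation}
\label{eq:second}
W(g,f)+W(g,1)\le71\bigl(W(2,f)+W(2,1)\bigr)+Z_2,\qquad \E Z_2\le68/\ell .
\end{equation}
By \eqref{eq:three}--\eqref{eq:second}, each of $W(f,1)$, $W(g,1)$ and $W(g,f)$ has expectation $O(\E\hat c+1/\ell)$.

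The label $h(x)$ minimizes $e(x,\cdot)$ unless $|\psi(x)|\le\lambda$. Hence $W(h,1)\le W(f,1)+\lambda$, and $W(h,1)$ also has expectation $O(\E\hat c+1/\ell)$.

\emph{The three labelings nearly agree.} Let $D_1(x)=e(x,0)+e(x,1)$ be the degree of $x$ into $Y_1$, and let $Z_3=\mu\bigl((D-2D_1)_+\bigr)$. For fixed $x$, $D_1(x)$ has mean $D(x)$ and variance at most $D(x)/\ell$. Since $(D-2D_1)_+\le(D-D_1)^2/D$ where $D>0$, we get $\E Z_3\le1/\ell$.

If $h(x)\ne h'(x)$ for a labeling $h'$, then $D_1(x)=e(x,h(x))+e(x,h'(x))$. So
\[
\int_{h\ne h'}D\,d\mu\le2W(h,1)+2W(h',1)+Z_3 .
\]
Finally, $h(x)\ne h(y)$ implies that $g(x)\ne f(y)$, or $h(x)\ne g(x)$, or $h(y)\ne f(y)$. Therefore
\begin{align*}
\cut_\mu(h)&\le W(g,f)+\int_{h\ne g}D\,d\mu+\int_{h\ne f}D\,d\mu\\
&\le W(g,f)+4W(h,1)+2W(g,1)+2W(f,1)+2Z_3 .
\end{align*}
Taking expectations and using \eqref{eq:chat} finishes the proof.
\end{proof}

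A plain majority vote may be badly unbalanced, because points of low degree can all be drawn to one side. The next lemma shows that moving the threshold by at most $\lambda$ repairs this.

\begin{lemma}
\label{lem:balance}
With probability at least $1/2$, the labeling $h$ is $\beta/8$-balanced under $\mu$.
\end{lemma}

\begin{proof}
\emph{A uniform estimate.} We use Maurey's empirical method. List $Y_1$ as $v_1,\ldots,v_\ell$. For $S\subseteq[\ell]$ put $e_S(x)=\frac1\ell\sum_{j\in S}C(x,v_j)$. Let $N_0=\lfloor\theta\ell\rfloor$ and, with $0^0=1$,
\[
Z_4=\max_{S\subseteq[\ell],\ 0\le N\le N_0}(\mu_3-\mu)(1-e_S)^N\ \ge0,
\]
where $N$ is an integer. If $j_1,\ldots,j_{N_0}$ are independent and uniform in $[\ell]$, then
\[
(1-e_S(x))^N=\E_{j}\prod_{r=1}^{N_0}\bigl(1-a_rC(x,v_{j_r})\bigr),\qquad a_r=\one[r\le N,\ j_r\in S].
\]
Hence $Z_4\le\E_j\max_{a\in\{0,1\}^{N_0}}(\mu_3-\mu)\prod_r(1-a_rC(\cdot,v_{j_r}))$. Given $Y_1$ and the $j_r$, this maximum ranges over $2^{N_0}$ fixed functions into $[0,1]$. The maximal form of Hoeffding's inequality gives $\E Z_4\le\sqrt{N_0\ln2/(2\ell)}\le\sqrt\theta=\beta/64$. By Markov's inequality, $Z_4\le\beta/8$ except with probability $1/8$.

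The labeling $s$ is $\beta$-balanced and is computed before the random division. By Hoeffding's inequality for sampling without replacement, each label occurs on at least a $\beta/2$ fraction of $Y_3$, except with probability $2e^{-\beta^2\ell/2}\le2e^{-3}<1/8$. Assume from now on that both of these events hold.

\emph{Each label is cheap on a set of constant mass.} Let $N=\lfloor\theta/(\hat c+1/\ell)\rfloor\le N_0$. For $t\in\{0,1\}$ put $F_t(x)=(1-e(x,t))^N$, which is one of the functions in $Z_4$. By Bernoulli's inequality and \eqref{eq:three},
\[
\mu_3F_t\ge\frac1\ell\sum_{y\in Y_3:\,s(y)=t}\bigl(1-Ne(y,t)\bigr)\ge\frac\beta2-N\,W(3,1)\ge\frac\beta2-5\theta\ge\frac{3\beta}8 .
\]
Thus $\mu F_t\ge\beta/4$. As $F_t\le1$, we have $F_t\ge\beta/8$ on a set of mass at least $\beta/8$. On this set $Ne(x,t)\le\ln(8/\beta)$. Since also $e(x,t)\le1$,
\[
e(x,t)\le\frac{1+\ln(8/\beta)}{N+1}\le\lambda .
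\]
Taking $t=0$ and $t=1$ gives
\begin{equation}
\label{eq:window}
\mu\{\psi>\lambda\}\le1-\beta/8\qquad\text{and}\qquad\mu\{\psi\ge-\lambda\}\ge\beta/8 .
\end{equation}

\emph{The threshold.} Let $G$ be the set of $x$ with $(\psi(x),\xi(x))>(\psi(z),\xi(z))$. The point $z$ is independent of $\psi$ and ties have probability zero, so $\mu(G)$ is uniform on $[0,1]$. It lies in $[1/8,7/8]$ except with probability $1/4$.

The sets $\{\psi>\lambda\}$, $G$ and $\{\psi\ge-\lambda\}$ are totally ordered by inclusion, and $\{h=1\}$ is the middle one in that order. By \eqref{eq:window}, two of the three have mass at least $\beta/8$, and two have mass at most $1-\beta/8$. So the middle one satisfies both bounds. The total failure probability is at most $1/8+1/8+1/4$.
\end{proof}

\subsection{Using Fresh Samples at Each Level}

We can now bound the cost of the whole tree.

\begin{theorem}
\label{thm:main}
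For every distribution $\mu$, every similarity $C$ and every $m\ge2$, the hierarchy $T$ built by Algorithm~\ref{alg:tree} has depth $O(\log m)$ and satisfies
\[
\E\,\cost_\mu(T)\le O(\alpha)\,\OPT(\mu)+O(1/m).
\]
One may take $\alpha=O(\sqrt{\log m})$ with $\mathrm{poly}(m)$ expected time and similarity evaluations, or $\alpha=1$ with exhaustive search. In a cosine instance $T$ is a hyperplane tree.
\end{theorem}

\begin{proof}
Only the cost bound remains to be proved. For a cell $R$ of mass $p_R>0$, let $\mu_R$ be $\mu$ conditioned on $R$. Cells of mass zero almost surely become leaves and contribute nothing. Let $\kappa_R=\cut_{\mu_R}(h)$ if $R$ is split by $h$, and let $\kappa_R=\iint C\,d\mu_R\,d\mu_R\le1$ if $R$ is a leaf. Then
\[
\cost_\mu(T)=\sum_Rp_R^3\,\kappa_R .
\]

\emph{One cell.} Let $\mathcal F_j$ be the information available just before the $j$th batch is drawn. It determines the cells at depth $j$. Such a cell $R$ receives $r\sim\mathrm{Bin}(m_j,p_R)$ samples, and given $r$ these are independent samples from $\mu_R$.

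Given $\mathcal F_j$ and $r$, the expectation of $\kappa_R$ is $O(\alpha B(\mu_R)+1/(r+1))$. This is Lemma~\ref{lem:cost} if $R$ is split. If $R$ is a leaf, it holds because $r\le3\ell_0$. A binomial variable satisfies $\E[1/(r+1)]\le1/((m_j+1)p_R)$, so
\begin{equation}
\label{eq:two}
\E\,\cost_\mu(T)\le O(\alpha)\,\E\sum_Rp_R^3B(\mu_R)+O(1)\sum_{j\ge0}\frac1{m_j+1}\,\E\sum_{R\text{ at depth }j}p_R^2 .
\end{equation}

Let $p_j(x)$ be the mass of the depth-$j$ cell containing $x$, or $0$ if there is none. By Lemma~\ref{lem:balance}, for every fixed $x$,
\begin{equation}
\label{eq:shrink}
\E[p_{j+1}(x)\mid\mathcal F_j]\le\rho\,p_j(x).
\end{equation}

\emph{The second term of \eqref{eq:two}.} The inner sum equals $\mu p_j$, whose expectation is at most $\rho^j$. Since $m_j+1\ge(1-\sqrt\rho)\rho^{j/2}m$, the sum over $j$ is at most $(1-\sqrt\rho)^{-2}/m$.

\emph{The first term of \eqref{eq:two}.} Fix any hierarchy $T^*$ and put $u(x,y)=\mu(T^*[x\vee y])$. Consider a cell $R$ of $T$ with mass $p$. The maximal cells of $T^*$ of mass at most $p/3$, together with the leaves of $T^*$ of larger mass, partition the space. Use tags to divide those larger leaves into pieces of mass at most $p/3$, and intersect all pieces with $R$. Points in different pieces have $u(x,y)>p/3$.

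Collect pieces until their total mass first reaches $p/3$. This gives a $1/3$-balanced cut of $\mu_R$, so
\[
p^2B(\mu_R)\le\iint_{R\times R}C(x,y)\one[p<3u(x,y)]\,d\mu\,d\mu .
\]
Multiplying by $p$ and summing over $R$,
\[
\sum_Rp_R^3B(\mu_R)\le\iint C(x,y)\sum_{j\ge0}p_j(x)\one[p_j(x)<3u(x,y)]\,d\mu\,d\mu .
\]
For fixed $x,y$, the first $j$ with $p_j(x)<3u(x,y)$ is a stopping time. Applying \eqref{eq:shrink} from that time on, the inner sum has expectation at most $3u(x,y)/(1-\rho)$. Hence $\E\sum_Rp_R^3B(\mu_R)\le3\,\cost_\mu(T^*)/(1-\rho)$. Taking the infimum over $T^*$ completes the proof.
\end{proof}

\paragraph{Intuition behind the bound.} Dasgupta's cost weights an error by the mass of the cell in which it occurs. Deep levels can therefore work with geometrically fewer samples, and the depth does not appear in the bound. By Lemma~\ref{lem:basic}, the additive term is absorbed once $m\ge1/\delta^2$. Every similarity with average value $\delta>0$ thus admits ratio $O(\sqrt{\log(2/\delta)})$ from $O(1/\delta^2)$ samples, whatever the dimension.

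\subsubsection{The Number of Samples is Optimal}

A \emph{learner} is any randomized map from $m$ independent samples to a hierarchy $T$. Let $A(d,m)$ be the infimum over learners of the supremum, over cosine instances in dimension $d$, of $\E\,\cost_\mu(T)/\OPT(\mu)$.

\begin{theorem}
\label{thm:minimax}
For all $d,m\ge2$,
\[
A(d,m)=\Theta\bigl(1+\min\{d,\ d^2/m\}\bigr).
\]
The upper bound is attained by hyperplane trees of depth $O(\log m)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:basic}, $\OPT(\mu)\ge1/(2d^2)$, and every hierarchy has ratio at most $2/\delta\le2d$. Theorem~\ref{thm:main} with $\alpha=1$ gives ratio $O(1+d^2/m)$. This proves the upper bound.

For the lower bound, $A(d,m)\ge1$ settles bounded $d$. Ignoring one coordinate if necessary, assume that $d\ge8$ is even. Let $\mathbf e_1,\ldots,\mathbf e_d$ be the standard basis, let $v_{ij}=(\mathbf e_i+\mathbf e_j)/\sqrt2$, and let $\eta=\min\{1/2,\ d/(8m)\}$.

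\emph{The instance.} Choose a uniformly random perfect matching $M$ of $[d]$. With probability $1-\eta$ the distribution $\mu$ returns a uniformly random $\mathbf e_i$. With probability $\eta$ it returns $v_{ij}$ for a uniformly random $\{i,j\}\in M$. The $d/2$ blocks $\{\mathbf e_i,\mathbf e_j,v_{ij}\}$ are mutually orthogonal and have mass $2/d$ each. Using them as leaves shows that $\OPT(\mu)\le(d/2)(2/d)^3=4/d^2$.

\emph{What the sample hides.} The expected number of samples of the form $v_{ij}$ is at most $d/8$. With probability at least $1/2$ there are at most $d/4$ of them. Condition on such a sample and on the learner's output $T$. Let $U$ be the set of coordinates that occur in no sampled $v_{ij}$, so $|U|\ge d/2\ge4$. All matchings containing the observed pairs give the sample the same likelihood. Hence the restriction $M_U$ of $M$ to $U$ is still uniform.

Let $\nu$ be the uniform distribution on $\{\mathbf e_i:i\in U\}$, with tags. It does not depend on $M_U$, and $\mu\ge\nu/4$. Among any three points, at least two have the property of lying in the smallest cell that contains the other two. By symmetry, $\E\,\nu(T[x\vee y])\ge2/3$ for independent $x,y\sim\nu$. So for a uniformly random pair of distinct $i,j\in U$, with independent tags,
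\begin{equation}
\label{eq:far}
\E\,\nu(T[\mathbf e_i\vee \mathbf e_j])\ge2/3-1/|U|\ge5/12 .
\end{equation}

\emph{The cost.} For any tags, the cells $T[v_{ij}\vee \mathbf e_i]$ and $T[v_{ij}\vee \mathbf e_j]$ are nested, and the larger one contains $T[\mathbf e_i\vee \mathbf e_j]$. For $\{i,j\}\in M$, the pair $v_{ij},\mathbf e_i$ enters the cost, in its two orders, with total weight
\[
2\cdot\frac{2\eta}d\cdot\frac{1-\eta}d\cdot\frac1{\sqrt2}\ge\frac\eta{d^2},
\]
and so does the pair $v_{ij},\mathbf e_j$. Therefore
\[
\cost_\mu(T)\ge\frac{\eta}{4d^2}\sum_{\{i,j\}\in M_U}\E_{\rm tags}\,\nu(T[\mathbf e_i\vee \mathbf e_j]).
\]
There are at least $d/4$ terms. By \eqref{eq:far}, the conditional expectation over $M_U$ is at least $\eta/(40d)$. Removing the conditioning, some fixed matching has
\begin{equation}
\label{eq:lower}
\E\,\cost_\mu(T)\ge\frac{\eta}{80d}\ge\frac1{640}\min\Bigl\{\frac1d,\frac1m\Bigr\}.
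\end{equation}
Dividing by $\OPT(\mu)\le4/d^2$ proves the lower bound.
\end{proof}

Taking $d$ close to $m$ in \eqref{eq:lower} gives cost $\Omega(1/m)$ against an optimum of $O(1/m^2)$. So the additive term of Theorem~\ref{thm:main} cannot be improved, even if the multiplicative factor is allowed to be any $o(m)$.

\subsection{Using Hyperplanes on a Fixed Dataset}

We now return to the problem as posed in~\cite{doshi}. Time is counted in arithmetic operations.

\begin{theorem}
\label{thm:finite}
Let $V$ consist of $n\ge2$ unit vectors in $\R^d$ with pairwise nonnegative dot products. In expected time $O(nd\log n)+\mathrm{poly}(d)$ one can build a hyperplane tree $T$ of depth $O(\log n)$, with one point in each leaf, such that
\[
\E\,\cost_V(T)\le O(\sqrt{\log d})\,\OPT_V .
\]
Moreover, some hyperplane tree of depth $O(\log n)$ has cost $O(\OPT_V)$.
\end{theorem}

\begin{proof}
We prove the ratio $O(\alpha)$ while calling \textsc{BalancedCut} only on graphs with at most $d^2$ vertices. Theorem~\ref{thm:arv} then gives the first claim, and exhaustive search gives the second.

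\emph{Case $n\ge2d$.} Let $\mu$ be uniform on the $n$ items, with tags. An optimal tree for $V$ is a hierarchy for $\mu$, so $n^3\OPT(\mu)\le2\OPT_V+n$. The last term accounts for pairs of an item with itself. By Lemma~\ref{lem:basic}, $n^3\OPT(\mu)\ge n^3/(2d^2)\ge2n$. These two bounds give $n^3\OPT(\mu)\le4\OPT_V$.

Run Algorithm~\ref{alg:tree} with $m=d^2$ to obtain $T_0$. Since $1/m\le2\OPT(\mu)$, Theorem~\ref{thm:main} gives $\E\,\cost_\mu(T_0)=O(\alpha)\OPT(\mu)$. Give the items fresh independent tags and route them through $T_0$, in time $O(nd\log d)$. Subdivide each leaf by median splits on the first coordinate, with ties broken by tags. Remove every split that has an empty side. The resulting tree $T$ has depth $O(\log n)$.

The leaves of $T[i\vee j]$ are $i$, $j$ and some of the other items in the cell $T_0[i\vee j]$. Three distinct items have independent tags, exactly as in the definition of $\cost_\mu$. Averaging over tags, we get
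\[
\E_{\rm tags}\,\cost_V(T)\le2\sum_{i<j}C_{ij}+\frac{n^3}2\cost_\mu(T_0).
\]
The first term is at most $\OPT_V$, and the second has expectation $O(\alpha)\OPT_V$.

\emph{Case $n<2d$.} Here we can afford to work on all the points. For a set $S$, let $x(S)$ be the sum of its vectors. Given a current set $R$, call \textsc{BalancedCut} to get $S\subset R$. Replace $S$ by the set $S'$ of the $|S|$ points of $R$ that have the largest dot product with $2x(S)-x(R)$, breaking ties by tags. This is a hyperplane split with the same sizes.

The weight of the cut $S$ is $x(S)\cdot(x(R)-x(S))$, a concave function of $x(S)$, and the replacement is the usual linearization step. With $v=x(S')-x(S)$, the weight changes by
\[
v\cdot\bigl(x(R)-2x(S)\bigr)-\|v\|^2\le0 .
\]
Recursing on both sides gives depth $O(\log n)$ in $\mathrm{poly}(d)$ time.

Let $u_{ij}=|\mathrm{leaves}(T^*[i\vee j])|$ for an optimal tree $T^*$. Intersect $R$ with the maximal subtrees of $T^*$ that have at most $\max\{1,|R|/3\}$ leaves. Grouping these pieces gives a $1/3$-balanced cut of $R$ that separates only pairs with $|R|<3u_{ij}$. So our split of $R$ contributes at most $\alpha|R|\sum_{\{i,j\}\subseteq R}C_{ij}\one[|R|<3u_{ij}]$ to the cost. The sets containing a given item shrink by a factor of at most $1-\beta$ at each level. The total is therefore at most $(3\alpha/\beta)\sum_{i<j}C_{ij}u_{ij}=(3\alpha/\beta)\OPT_V$.
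\end{proof}

Let $A$ be the weight matrix of any graph on $n$ vertices, scaled into $[0,1]$ and with zero diagonal. Then $I+A/n$ is the Gram matrix of $n$ unit vectors in $\R^n$, and it defines the same optimization problem as $A$. A polynomial-time ratio $o(\sqrt{\log d})$ in Theorem~\ref{thm:finite} would therefore give $o(\sqrt{\log n})$ for all graphs.

\subsection{Using $2$-means}

On a cosine dataset every binary tree has ratio at most $4d$. For $n\ge2d$, its cost is at most $n^3\delta/2\le dn^3\OPT(\mu)\le4d\,\OPT_V$. For $n<2d$, the trivial ratio $n/2$ suffices. In the worst case, optimal $2$-means splits do no better up to a constant.

\begin{theorem}
\label{thm:2means}
For every $k\ge43$ there is a cosine dataset with $n=3k$ and $d=2k$ on which every tree obtained by recursively taking an optimal $2$-means partition has cost at least $(d/22)\OPT_V$.
\end{theorem}

\begin{proof}
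In each of $k$ orthogonal planes place two copies of a unit vector (the \emph{twins}) and one unit vector with dot product $1/8$ with them (the \emph{satellite}). Separating the planes first, and then each satellite from its twins, shows that $\OPT_V\le k(2+3/4)=11k/4$.

Let $F(S)=\|x(S)\|^2/|S|$. The $2$-means cost of a partition $(S,R\setminus S)$ is $|R|-F(S)-F(R\setminus S)$. The \emph{deficit} $|S|(2-F(S))$ is additive over planes. A plane contributes $0$ for its two twins alone, $1$ for a single point, $7/4$ for one twin with the satellite, and $1/2$ for all three points. So $F\le2$, and a set of deficit less than $1/2$ is a union of twin pairs.

Suppose that $R$ consists of all $k$ satellites and one or more twin pairs. Put $r=|R|>42$ and $g=2-F(R)$. Since $1\le F(R)\le11/6$, we have $1/6\le g\le1$. For $S\subset R$ of size $s\le r/2$ and cut weight $c$,
\[
G(S):=F(S)+F(R\setminus S)-2F(R)=\bigl(F(S)-F(R)\bigr)\Bigl(1-\frac s{r-s}\Bigr)-\frac{2c}{r-s}.
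\]
A twin pair has $F=2$ and $c=1/4$. So the smaller side $S$ of an optimal partition satisfies
\[
G(S)\ge g\Bigl(1-\frac2{r-2}\Bigr)-\frac{1}{2(r-2)}\ge g\Bigl(1-\frac5{r-2}\Bigr)>0 .
\]
Since $G(S)\le g(1-s/(r-s))$, this forces $s\le4$. Since also $G(S)\le F(S)-F(R)$, it forces $2-F(S)\le5/(r-2)<1/8$. The deficit of $S$ is thus less than $1/2$, and $S$ is a union of twin pairs.

By induction, every twin pair is cut from its satellite while all $k$ satellites are still together. These cuts cost at least $k\cdot k/4$, so the ratio is at least $k/11=d/22$.
\end{proof}

\subsection{Time Complexities v/s Cost}

Table~\ref{tab:cost} compares the guarantees on a cosine dataset. The eigenvector and random hyperplane rows are as reported in~\cite{doshi}, where $c$ depends on the largest and smallest degrees. The $\mathrm{poly}(d)$ term in the last row pays for balanced cuts on graphs with at most $d^2$ vertices. The finished tree has $n-1$ hyperplanes and takes $O(nd)$ space.

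\begin{table}[ht]
\centering
\caption{Build time, query time and cost for $n$ unit vectors in $\R^d$.}
\label{tab:cost}
\begin{tabular}{|l|c|c|c|}
\hline
&\textbf{Build time}&\textbf{Query time}&\textbf{Cost}\\
\hline
Eigenvector~\cite{doshi}&$O(nd^2\log n)$&$O(d\log n)$&$O(cn\log n\sqrt{\OPT_V})$\\
Random hyperplane~\cite{doshi}&$O(nd\log n)$&$O(d\log n)$&$O(n)\,\OPT_V$\\
Sparsest cut~\cite{cc,ckmm}&$\mathrm{poly}(n,d)$&--&$O(\sqrt{\log n})\,\OPT_V$\\
\hline
Theorem~\ref{thm:finite}&$O(nd\log n)+\mathrm{poly}(d)$&$O(d\log n)$&$O(\sqrt{\log d})\,\OPT_V$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

For nonnegative cosine similarity, a shallow tree of hyperplanes comes within a constant factor of the best hierarchy. Learning one takes $\Theta(d^2)$ samples, and a polynomial-time algorithm loses only a further factor $O(\sqrt{\log d})$. For arbitrary bounded similarities, the same algorithm has the optimal additive error $O(1/m)$. On a stationary stream, the splits can therefore be fixed after an initial sample and used for all later arrivals.

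Our guarantees hold in expectation, the constants in the proofs are large, and we have not evaluated the method experimentally. It remains open whether a practical spectral rule can achieve a polylogarithmic ratio in $d$, and how to maintain the tree when the distribution drifts.

\end{document}
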